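# EXACT HOUSEHOLDER UPDATES FOR FIXED-POINT SUBSPACE TRACKING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Householder-based subspace trackers such as M-PAST keep their $m\times n$ estimate orthonormal only to working precision. We show that the orthogonality error can be exactly zero at all times with $O(\log(n/\varepsilon))$-bit fixed-point coefficients. If $n/m$ exceeds an absolute constant and the tracker is suitably initialized, each reflection vector can be turned by at most $\varepsilon$ so that the reflection needs no rounding. This rule is not efficient. For $n\ge2000m$, a second algorithm reproduces each update to within $\varepsilon$ by at most eight exact reflections, in $O(mn+\log^2(n/\varepsilon))$ expected word operations. With more reflections it extends to $m\le n/2$, $n\ge4000$. The word length is optimal up to a constant factor, although our constants are large.

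## 1. INTRODUCTION

A subspace tracker turns a stream of $n$-dimensional vectors $x(k)$ into $m\times n$ matrices $W(k)$ whose rows follow the principal or minor subspace of the data. The rows are meant to satisfy

$$W(k)W^T(k)=I.\tag{1}$$

This constraint is especially delicate in minor subspace analysis, where accumulated rounding errors can cause divergence.

Douglas and Sun [1] obtained the M-PAST algorithm from a Householder form [2] of Yang's PAST algorithm [3]. They add a stabilizing term, show that (1) is locally stable for an averaged differential equation, and observe an orthogonality error at the level of machine precision. Later fast trackers [4, 5] are also numerically stable. In finite precision, all of them satisfy (1) only approximately. A recent $b$-bit study of the incremental SVD likewise reports an error proportional to $2^{-b}$ [6].

Exactly orthonormal approximations have been studied in number theory and computational geometry [7]–[10]. Sardari [9] determines the optimal covering exponent for integer points on spheres with $n\ge5$ fixed. Ghosh, Gorodnik and Nevo [10] treat orthogonal matrices with prime-power denominators, with word lengths of order $n\log(1/\varepsilon)$. These results approximate one object. A Householder tracker needs an unending sequence of approximants that are chosen on line and *differ by reflections*. Any two unit vectors differ by a reflection, but two matrices do so only if their difference has rank at most one. To our knowledge, no tracker for general $m$ has been shown to satisfy (1) exactly with a bounded word length.

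In this paper, we construct two such trackers. The first keeps the form of one reflection per sample when $n/m$ is sufficiently large. The second uses a bounded number of reflections and retains the $O(mn)$ operation count, up to an additive polylogarithmic term, when $m\le n/2$ and $n\ge4000$. Both prescribe their own initial matrix, and neither makes statistical assumptions. An example shows that the first result cannot hold from every exactly orthonormal initial matrix.

## 2. HOUSEHOLDER SUBSPACE TRACKING

We write $\|\cdot\|$ for the Euclidean and spectral norms. A *frame* is a matrix with orthonormal rows. It is a *$b$-bit frame* if its entries are multiples of $2^{-b}$. The updates of interest are

$$W(k)=W(k-1)H(v(k)),\qquad H(v)=I-2\frac{vv^T}{\|v\|^2}.\tag{2}$$

We call $v(k)$ the *request*. For M-PAST, with Kalman gain $\kappa$,

$$e=x-W^TWx,\qquad v=e+\tfrac12\|e\|^2W^T\kappa,\tag{3}$$

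and no update occurs if $e=0$. This is [1, (12)–(14)] with the gain negated. (The second-order term is printed with the opposite sign in [1, (19)].) When (1) holds exactly, the stabilizing factor $(WW^T)^2$ of [1] is the identity and can be omitted. Below, the requests are arbitrary and may depend on all earlier outputs.

Rounding the result of (2) generally destroys (1), while exact rational arithmetic generally lengthens the coefficients at every step. Suppose, however, that $Z=2^bW$ is an integer matrix, and that integer vectors $u,a$ and an integer $N>0$ satisfy

$$Zu=Na,\qquad \|u\|^2=2N.\tag{4}$$

Then

$$ZH(u)=Z-au^T\tag{5}$$

is again an integer matrix. The task is to solve (4) near any requested direction, while ensuring that it can be solved again at the next step.

## 3. THE EXACT UPDATE ALGORITHMS

**The single-reflection rule.** Let $P$ be the orthogonal projector onto $\ker Z$. For a large parameter $\rho$, define

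$$\Theta(Z)=\sum_{y\in P\mathbb Z^n}e^{-\pi\rho^2\|y\|^2}.\tag{6}$$

Call $Z$ *good* if it maps $\mathbb Z^n$ onto $\mathbb Z^m$ and $\Theta(Z)\le2$. For a good $Z$, the integer solutions of $Zu=Na$ are finely spaced. For each $a$ in a certain box, we take a solution near the scaled request and correct it with integer null vectors of $Z$ until (4) holds. We then select an $a$ for which (5) is good. The Appendix gives the details and proves that such an $a$ always exists.

**The fast algorithm.** Equations (4) can be solved quickly if a frame with $r$ rows has a *pad* of $36r$ coordinates on which all requests vanish. Small structured integers stored in the pad allow (4) to be solved digit by digit. Renewing one row per request lets the pad be reused indefinitely.

Actual requests need not vanish anywhere, so we use a second padded frame to steer them away from the pad of the first. Choose disjoint coordinate sets with

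$$|\mathcal A|=m,\quad|\mathcal P|=36m,\quad|\mathcal P'|=1332m,\quad|\mathcal K|=600m+1,$$

and put $\mathcal C=\mathcal A\cup\mathcal P$. We maintain two frames:

- $F$ has $m$ rows, vanishes on $\mathcal A$, and has pad $\mathcal P$.
- $T$ has $37m$ rows, is supported on $\mathcal K\cup\mathcal P'$, and has pad $\mathcal P'$.

Let $E_{\mathcal A}$ and $E_{\mathcal C}$ consist of the corresponding rows of the identity. Define

$$S_F=I-(F-E_{\mathcal A})^T(F-E_{\mathcal A}),\qquad S_T=I-(T-E_{\mathcal C})^T(T-E_{\mathcal C}).\tag{7}$$

These matrices are symmetric and orthogonal. They exchange the rows of $F$ with those of $E_{\mathcal A}$, and the rows of $T$ with those of $E_{\mathcal C}$, respectively. The estimate is

$$W=FS_T=E_{\mathcal A}Q,\qquad Q=S_FS_T.\tag{8}$$

A unit request $v$ is processed in four steps.

1. Set $s=T^TTv/\|Tv\|$. If $Tv=0$, let $s$ be the first row of $T$.
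2. Find a unit vector $f$, supported on $\mathcal K$, that is nearly orthogonal to $v$ and to the rows of $F$ and $T$. Set $h=s-f$.
3. Submit the restriction of $h$ to $\mathcal K$ as a request to both $T$ and $F$.
4. Using the updated $T$, form $w=S_Tv$. Submit $w$ to $F$ with its entries in $\mathcal C$ set to zero.

Several ingredients are borrowed. Digit vectors $(1,B,B^2,\ldots)$ are the gadgets of lattice cryptography [11]. Completing a length with four squares in spare coordinates is used in quantum circuit synthesis [12]. The sum (6) is the Gaussian mass of [13, 14]. Partial reorthogonalization [15] and staggered rebuilding [16] are also established techniques.

## 4. ANALYSIS

A *word operation* is an addition, subtraction, multiplication, integer division or comparison of $O(b)$-bit integers. All implied constants are absolute. The three theorems below are proved in the Appendix.

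**Theorem 1:** *There is an absolute constant $C_0$ with the following property. For $n\ge C_0m$ and $0<\varepsilon<1$, there are $b\le83\log_2(1/\varepsilon)+O(\log n)$ and a nonempty set $\mathcal G$ of $m\times n$ $b$-bit frames such that, for every $W\in\mathcal G$ and every unit vector $v$, some nonzero integer vector $u$ satisfies*

$$\left\|\frac{u}{\|u\|}-v\right\|\le\varepsilon\qquad\text{and}\qquad WH(u)\in\mathcal G.$$

Thus (2), started in $\mathcal G$, can run forever without rounding $W(k)$. The entire error is a perturbation of the reflection vector.

**Theorem 2:** *Let $n\ge2000m$ and $0<\varepsilon<1$. For some $b\le27\log_2(1/\varepsilon)+O(\log n)$, the fast algorithm constructs a $b$-bit frame $W(0)$ and answers any sequence of nonzero requests with $O(b)$-bit integer entries by $b$-bit frames satisfying*

$$\|W(k)-W(k-1)H(v(k))\|\le\varepsilon\qquad\text{for all }k\ge1.\tag{9}$$

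*Each $W(k)$ equals $W(k-1)$ times at most eight reflections. The algorithm stores $O(mn)$ words. Each sample takes $O(mn)$ word operations, plus $O(1)$ integer square roots and four-square decompositions of $O(b)$-bit numbers.*

*For $n\ge4000$ and $m\le n/2$, the same holds with $b=O(\log(n/\varepsilon))$ and $O(1)$ reflections per sample.*

A four-square decomposition takes $O(b^2)$ expected word operations, unconditionally [17]. The expected cost per sample is therefore $O(mn+b^2)$, while (1) and (9) hold with certainty. The constants in the extension to $m\le n/2$ are enormous.

Any frame can be carried to any other by at most $m$ reflections. Either method can therefore be brought within $O(m\varepsilon)$ of a desired initial matrix by at most $m$ preliminary requests.

**Theorem 3:** *Let $n\ge2$ and $0<\varepsilon\le1$. If $W$ is a frame and every $WH(v)$ is within $\varepsilon$ of a $b$-bit frame, then*

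$$b\ge\max\{2\log_2(1/\varepsilon),\ \tfrac12\log_2n\}-1.$$

The first term is the classical repulsion of integer points on spheres; see [9]. We include this bound to show that the word lengths in Theorems 1 and 2 have the optimal order.

## 5. AN EXAMPLE

We now show that $\mathcal G$ cannot in general be the set of all $b$-bit frames, however large $b$ is. Let $8\le m<n$ and $b\ge1$. By the four-square theorem, there is an $o\in\mathbb Z^8$ with first entry 1 and $\|o\|^2=4^b$. Let $L_o$ and $R_z$ denote left multiplication by $o$ and right multiplication by $z\in\mathbb Z^8$ in the octonions [18]. These are integer matrices with

$$L_oL_o^T=4^bI,\qquad R_z^TR_z=\|z\|^2I,\qquad L_oz=R_zo.$$

Let the first eight rows of $W$ be $[\,2^{-b}L_o\ \ 0\,]$, and complete $W$ with rows of the identity.

Suppose that $WH(u)$ is a $b$-bit frame and that these eight rows change. Then $u$ has a rational direction, so we may take it to have coprime integer entries. Let $z\ne0$ be its first eight entries. Integrality of $2L_ozu^T/\|u\|^2$ implies that of $2L_oz/\|u\|^2$. Multiplying by $R_z^T$ shows that $2\|z\|^2o/\|u\|^2$ is an integer vector. Hence $\|z\|^2\ge\|u\|^2/2$, and the eight rows move by

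$$2\|z\|/\|u\|\ge\sqrt2 .$$

At this frame, a single exact reflection either leaves eight rows fixed or moves them by at least $\sqrt2$. A request that should move them by $1/\sqrt2$ cannot be met with an error below $1/\sqrt2$. The invariant (6) keeps the tracker away from such states.

## 6. CONCLUSIONS

The working-precision orthogonality of M-PAST can be improved to exact orthogonality at a constant-factor cost in word length. For large $n/m$ and a suitable initial matrix, one reflection per sample suffices. For $m\le n/2$ and $n\ge4000$, a bounded number of reflections gives an expected cost of $O(mn+b^2)$.

These are feasibility results. We have not implemented the algorithms, and we make no new claim about statistical convergence. It remains open whether a single exact reflection can be found in $O(mn)$ operations, and whether the constants can be made practical.

## 7. APPENDIX

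### Proof of Theorem 1

We use four standard facts.

- **(F1)** A system of $c$ homogeneous linear equations in $d>c$ unknowns, with integer coefficients bounded by $U\ge1$, has a nonzero integer solution with entries bounded by $(dU)^{c/(d-c)}$ (Siegel's lemma [19]).
- **(F2)** A quadratic form in five variables has a nontrivial zero over each $\ell$-adic field [20].
- **(F3)** A lattice of rank $d$ has covering radius at most $d/(2\lambda)$, where $\lambda$ is the minimum length in its dual [13].
- **(F4)** The sum of a centered Gaussian over a lattice does not increase when the Gaussian is shifted. It grows by at most a factor $\alpha\ge1$ when the Gaussian is widened by $\alpha$ along a principal axis. Both statements follow from Poisson summation.

**Lemma 1:** *Given $c$ vectors in $\mathbb Z^d$ with entries bounded by $U$, where $d\ge10c$, there are integer vectors $t,t'$ orthogonal to all of them, with $t^Tt'=1$ and lengths at most $d^{O(1)}U^{O(c/d)}$.*

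*Proof:* Take two disjoint sets of $d'=\lfloor d/2\rfloor$ coordinates, and put $\lambda=\sqrt d\,(dU)^{10c/d}$. On the first set, (F1) gives a nonzero solution $z$ of the orthogonality equations with $\|z\|\le\lambda$.

On the second set, apply (F1) repeatedly, each time discarding a coordinate on which the latest solution is nonzero. This gives $\lfloor d'/2\rfloor+1$ independent solutions of length at most $\lambda$. The integer points of their span form a lattice generated by vectors of length at most $d\lambda$.

Modulo any prime $\ell$, this lattice has dimension greater than $d'/2$, so it is not contained in its orthogonal complement. Some two generators, possibly equal, therefore have an inner product prime to $\ell$. Applying the Chinese remainder theorem to the prime powers dividing $\|z\|^2$ gives lattice vectors $g,g'$ of length $(d\lambda)^{O(1)}$ with $g^Tg'\equiv1\pmod{\|z\|^2}$. Take

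$$t=g+z,\qquad t'=g'+\frac{1-g^Tg'}{\|z\|^2}\,z.\qquad\square$$

*Parameters.* Let $p$ be the least power of two exceeding $n^{C_1}/\varepsilon$, where $C_0$ and $C_1$ are sufficiently large. Set

$$B=p^{28},\qquad\rho=p^{31},\qquad q=2^b=p^{83}.$$

Let $\mathcal G$ consist of the frames $Z/q$ with $Z$ integral and good.

Write $\langle\tau\rangle$ for the distance from $\tau$ to the nearest integer. Taking $j=0,1,2$ in turn shows that

$$|\tau|\le\tfrac12\ \text{ and }\ \langle\tau B^j\rangle\le p^{-29}\ (j=0,1,2)\quad\Longrightarrow\quad|\tau|\le p^{-85}.\tag{10}$$

For any $c\in\ker Z$, splitting the exponent in half and using (F4) gives

$$\sum_{y\in P\mathbb Z^n,\ \|y-c\|>p/\rho}e^{-\pi\rho^2\|y-c\|^2}\le2^{n/2}e^{-\pi p^2/2}\,\Theta(Z).\tag{11}$$

*Step 1: $\mathcal G$ is nonempty.* Extend $(1,B,B^2)$ by four integers to a vector of length $q$. Let the rows of $Z$ be $m$ copies of this vector on disjoint coordinates. Then $Z$ is onto.

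Each $y\in P\mathbb Z^n$ can be written as $y=Pw=w-Z^T\theta$, with $w$ integral and $|\theta_i|\le1/2$. If $\|y\|\le p/\rho$, then (10) gives $|\theta_i|\le p^{-85}$. Hence $\|w\|<1$, so $y=0$. By (11), $\Theta(Z)-1\le\Theta(Z)/2$, and $Z$ is good.

*Step 2: solving (4).* Fix a good $Z$ with $ZZ^T=q^2I$ and a unit vector $v$. The lattice $P\mathbb Z^n$ is dual to $\mathbb Z^n\cap\ker Z$. By Poisson summation, the multiples of any nonzero $y$ contribute at least $1/(\rho\|y\|)$ to (6). Thus $\|y\|\ge1/(2\rho)$, and by (F3) the lattice $\mathbb Z^n\cap\ker Z$ has covering radius at most $n\rho$.

Round $p^{58}v$ to an integer vector $\bar v$. Split the coordinates into nine nearly equal blocks, numbered 0 to 8. On each block $j\le7$, Lemma 1 gives $t_j,t_j'$ with $t_j^Tt_j'=1$, both orthogonal to the rows of $Z$, to $\bar v$, and to the all-ones vector. Their lengths are at most $n^{O(1)}q^{O(m/n)}\le p$.

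Put $\bar u=\bar v+B^2t_2'$, and choose an even $N$ with

$$\left|2N-\|\bar u\|^2-p^{104}\right|\le2.\tag{12}$$

Round $Z\bar v/N$ to an integer vector $a_0$. Let $a$ be any point of the box

$$a_0+\{0,\ldots,p^{10}-1\}^m.\tag{13}$$

Note that $\bar u$, $N$ and the $t_j$ do not depend on $a$.

The vector $\xi=\bar v+Z^T(Na-Z\bar v)/q^2$ satisfies $Z\xi=Na$ and $t_j^T\xi=0$. Since $N\le p^{116}$, it also satisfies $\|\xi-\bar v\|\le p^{44}$. Surjectivity and the covering bound, applied to $\xi/2$, give $u_0\in2\mathbb Z^n$ with $Zu_0=Na$ and $\|u_0-\xi\|\le p^{32}$. In particular, $|t_j^Tu_0|\le p^{33}$.

Group the coordinates of block 8 into quaternions, ignoring at most three. By (F1) with $4(m+1)$ equations, there is a nonzero integer $\sigma$ on these coordinates, with $\|\sigma\|\le p$, such that $\sigma,\mathrm i\sigma,\mathrm j\sigma,\mathrm k\sigma$ are all orthogonal to $u_0$ and to the rows of $Z$. These four vectors are mutually orthogonal and have a common squared length $D\le p^2$.

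By (F2) and the Chinese remainder theorem, there are integers $\gamma_3,\ldots,\gamma_7\in[0,D)$ with $\gcd(\gamma_3,\ldots,\gamma_7,D)=1$ such that $z=\sum_{j=3}^7\gamma_jt_j$ satisfies $D\mid\|z\|^2$. Choose integers $c_3,\ldots,c_7\in[0,D)$ with $\sum\gamma_jc_j\equiv1\pmod D$. Put $(c_0,c_1,c_2)=(1,B,B^2)$ and

$$u_1=u_0+\sum_{j=0}^7(c_j-t_j^Tu_0)\,t_j'.$$

Then $t_j^Tu_1=c_j$, so $z^Tu_1\equiv1\pmod D$. The entries of $u_1$ have an even sum, so $\|u_1\|^2$ is even.

Let $u_2=u_1+\nu z$, where $0\le\nu<D$ and $\nu\equiv N-\|u_1\|^2/2\pmod D$. Then

$$\|u_2\|^2\equiv2N\pmod D,\qquad\|u_2-\bar u\|\le2p^{44}.$$

By (12), $0<2N-\|u_2\|^2\le2p^{104}$. Write $(2N-\|u_2\|^2)/D$ as a sum of four squares, and add the corresponding combination of $\sigma,\mathrm i\sigma,\mathrm j\sigma,\mathrm k\sigma$ to $u_2$. The result $u$ satisfies (4) and

$$\|u-\bar u\|\le p^{53},\qquad t_j^Tu=B^j\quad(j=0,1,2).\tag{14}$$

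Its direction is within $O(1/p)$, and hence within $\varepsilon$, of $v$.

*Step 3: the new Gaussian sum.* Let $Z^+=ZH(u)=Z-au^T$. It is onto, because $Z^+(w-(u^Tw)t_0)=Zw$.

Since $Z$ is onto, the integer vectors in its row space are exactly $Z^T\mathbb Z^m$. By (4), $w^Tu/N$ modulo 1 therefore depends only on $y=Pw$. Let $\tau(y)\in(-1/2,1/2]$ be its representative.

The new projector is $H(u)PH(u)$, so the new lattice is isometric to

$$\{Pw-(w^Tu/N)Pu:\ w\in\mathbb Z^n\}.$$

Subtracting an integer multiple of $u$ from $w$ does not change $w^Tu/N$ modulo 1. Every point of this lattice thus has the form $y-\tau(y)Pu$ with $y\in P\mathbb Z^n$. Consequently,

$$\Theta(Z^+)\le1+\sum_{y\ne0}e^{-\pi\rho^2\|y-\tau(y)Pu\|^2}.\tag{15}$$

Call $y$ *near* if $\|y-\tau(y)Pu\|\le p/\rho$. As $\tau$ takes at most $N$ values, (11) bounds the total of the other terms of the sum by $1/2$.

Suppose $y$ is near. Each $t_j^Ty$ is an integer, so (14) and (10) give

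$$|\tau(y)|\le p^{-85},\qquad\|y\|\le3p^4/\rho,\qquad\|\tau(y)P(u-\bar u)\|\le1/(p\rho).\tag{16}$$

Split $y=y_\parallel+y_\perp$ along and across $P\bar u$. By (16),

$$\rho^2\|y_\perp\|^2\le\rho^2\|y-\tau(y)Pu\|^2+3.$$

The term of $y$ in (15) is therefore at most $e^{4\pi}\phi(y)$, where

$$\phi(y)=\exp\left[-\pi\rho^2\left(\|y_\perp\|^2+\frac{\|y_\parallel\|^2}{9p^8}\right)\right].$$

This function does not depend on $a$, and (F4) gives $\sum_y\phi(y)\le6p^4$.

*Step 4: choosing $a$.* Let $a$ be uniform on (13), and put $M=p^5$. Fix $y=Pw=w-Z^T\theta\ne0$ with $\|y\|\le3p^4/\rho$. We claim that $y$ is near with probability at most $6/M$. Since $w^Tu/N=\theta^Ta+y^Tu/N$, (16) shows that nearness implies

$$\langle\theta^Ta\rangle\le8p^{-85}.\tag{17}$$

For $1\le d<M$, round $d\theta$ to an integer vector $c$. The integer vector $dw-Z^Tc=Z^T(d\theta-c)+dy$ is nonzero, and $\|dy\|\le1/2$. Hence

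$$\max_i\langle d\theta_i\rangle\ge\frac1{2q\sqrt m}>16p^{-85}.\tag{18}$$

Suppose first that this maximum exceeds $1/M$ for every such $d$. Summing a geometric series gives $|\mathbb E\,e^{2\pi\mathrm i d\theta^Ta}|\le1/(2M)$. The Fejér kernel

$$\sum_{|d|<M}(1-|d|/M)\,e^{2\pi\mathrm i d\theta^Ta}$$

then has mean at most 2. It is nonnegative, and it is at least $M/3$ under (17). The probability of (17) is thus at most $6/M$.

Otherwise, some $d<M$ and some $i$ satisfy $16p^{-85}<\langle d\theta_i\rangle\le1/M$. Fix all coordinates of $a$ except $a_i$. Two values of $a_i$ that satisfy (17) and agree modulo $d$ must differ by more than $dM/2$. At most $d+2M\le3M$ of the $M^2$ values therefore satisfy (17). This proves the claim.

The near terms in (15) have expected total at most $36e^{4\pi}/p\le1/2$. Some $a$ therefore gives $\Theta(Z^+)\le2$, and then $Z^+/q\in\mathcal G$. $\square$

### Proof of Theorem 2

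Now let $p$ be the least power of two exceeding $C_2n^4/\varepsilon$, with $C_2$ sufficiently large. Set

$$B=p^2,\qquad q=p^9,\qquad N=p^{10}/2,\qquad\delta=n^2/p.$$

Then $\delta^2\le1/p$. We write $X\approx Y$ for $\|X-Y\|=O(\delta)$. Normalizations are computed to $O(\log p)$ bits with one integer square root each.

**Lemma 2:** *Let $10r\le B$. Vectors $g_1,g_2,\ldots\in\mathbb Z^{36r}$, called tags, with levels $\ell_j\in\{3,5\}$, can be built one at a time so that:*

- *for $j-2r<i<j$, $g_j^Tg_i$ is any prescribed integer of magnitude at most $B^{\ell_i}/4$;*
- *$\|g_j\|^2$ is any prescribed integer that is at least $2B^{2\ell_j-2}$.*

*Each tag takes $O(r^2)$ operations and one four-square decomposition.*

*Proof:* Use $4r$ blocks of nine coordinates, indexed modulo $4r$. The tag $g_j$ occupies the blocks with positive indices among $j-2r+1,\ldots,j$. Two tags that are being compared span fewer than $4r$ consecutive indices, so no indices collide.

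Block $j$ of $g_j$ begins with $(1,B,\ldots,B^{\ell_j-1})$, and its last four positions are reserved. Each earlier block $i$ holds $\ell_i$ digits of magnitude at most $B/2$ in its first positions. All other entries are zero.

Choose the digits in increasing order of $i$. The blocks before $i$ contribute at most $10rB^2/4\le B^3/4$ in magnitude to $g_j^Tg_i$, and the blocks after $i$ contribute nothing. The remaining amount has magnitude at most $B^{\ell_i}/2$. Its balanced base-$B$ expansion supplies the digits of block $i$.

The squares of the entries chosen so far total less than $2B^{2\ell_j-2}$. Four squares in the reserved positions complete the length. $\square$

**Lemma 3:** *Let $\mathcal D$ be a set of at least $r$ coordinates, disjoint from a pad of $36r$ coordinates. One can maintain an $r\times n$ frame $X$, supported on these two sets and with $qX$ integral, as follows. A request $v$ supported on $\mathcal D$ multiplies $X$ by at most two reflections, whose integer vectors are supported on the same two sets. Moreover:*

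1. *the new frame satisfies $X^+\approx XH(v)$;*
2. *the pad columns of $X$ form a matrix of norm at most $\delta$;*
3. *each row is a combination of unit vectors, called normalized generators, with coefficients of total magnitude at most $2r+1$.*

*There are $r$ initial generators, and each request creates two more. Only those from the last $r$ requests occur in property 3, together with the initial ones until $r$ requests have been served. A request costs $O(rn)$ word operations and $O(1)$ square roots and four-square decompositions.*

*Proof:* A *generator* of level $\ell$ for a direction $y$ on $\mathcal D$ is an integer vector of length exactly $L=p^{2\ell-1}$. Its part on $\mathcal D$ is within $\sqrt n$ of $L(1-2p^{-2})y/\|y\|$, and its pad part is the next tag. The squared length left for the tag lies between $2L^2/p^2=2B^{2\ell-2}$ and $5L^2/p^2$. Lemma 2 therefore applies, and the pad part has relative length below $3/p$.

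Put $Z=qX$. Its initial rows are level-5 generators with mutually orthogonal tags, whose parts on $\mathcal D$ are multiples of distinct coordinate vectors. Each request applies one reflection and then replaces the oldest row.

A row undergoes at most $r$ reflections before it is replaced. Each adds to the corresponding row of $X$ a normalized generator times a coefficient of magnitude at most 2. This proves property 3. Property 2 follows, also between the two stages of a request, from $3(2r+1)\sqrt r/p\le\delta$.

When a tag is built, the tags of all retained rows and of all later reflection vectors are among its $2r-1$ predecessors. Prescribe inner product zero with the predecessors that belong to reflection vectors or discarded rows. The inner product of the new tag with the pad part of a retained row then equals its inner product with that row's original tag. It can thus be any integer of magnitude at most $B^5/4=N/2$.

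*Reflection.* Let $u$ be a level-3 generator for $v$, so that $\|u\|^2=2N$. Choose its tag to make every entry of $Zu$ a multiple of $N$. Then (4) holds, $ZH(u)$ is integral, and $H(u)\approx H(v)$.

*Replacement.* Let $y_0$ be the part on $\mathcal D$ of the oldest row of $X$, and let $A$ consist of the parts on $\mathcal D$ of the other rows. Orthonormality and property 2 give

$$\|Ay_0\|\le1/p,\qquad\|I-AA^T\|\le1/p.$$

Eight steps of $y_{i+1}=y_i-A^TAy_i$ give $\|Ay_8\|\le p^{-9}$ and $\|y_8-y_0\|\le2/p$.

Take a level-5 generator $z'$ for $y_8$. Its part on $\mathcal D$ has inner product of magnitude at most $q(2+\sqrt n)\le N/2$ with each other row of $Z$. Choose its tag to cancel these inner products exactly. Then $z'$ has length $q$ and is orthogonal to the other rows, so it can replace the oldest row $z$. We have $z'/q\approx z/q$, which proves property 1. If $z'\ne z$, the replacement is multiplication by $H(z-z')$. $\square$

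**Lemma 4:** *Let $2L+1\le n$. For a stream of vectors in the unit ball of $\mathbb R^{2L+1}$ with $O(\log p)$-bit entries, one can maintain a direction $f$ whose unit vector has inner product of magnitude at most $1/p$ with each of the last $L$ vectors. Each arrival costs $O(L^2)$ word operations and $O(1)$ square roots.*

*Proof:* A run starts with $Y=I$. When $y$ arrives, multiply $Y$ on the left by a Householder matrix that sends $Yy$ to a multiple of the last coordinate vector, and delete the last row. If $Yy=0$, just delete that row.

With the usual cancellation-free sign and $O(\log p)$ bits, the computed result is $UY+\Delta$. Here $U$ has orthonormal rows, $UYy=0$, and $\|\Delta\|\le p^{-2}$. During $2L$ arrivals, $Y$ therefore stays within $2Lp^{-2}$ of a frame, and $\|Yy\|\le2Lp^{-2}$ for every processed $y$. Its first row is a suitable $f$.

Start a run every $L$ arrivals, keep each for $2L$ arrivals, and use the older active run. $\square$

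*The case $n\ge2000m$.* Maintain $F$ and $T$ by Lemma 3. The set $\mathcal D$ is the complement of $\mathcal C$ for $F$, and is $\mathcal K$ for $T$.

Apply Lemma 4 with $L=300m$ to the restrictions to $\mathcal K$ of all normalized generators and normalized requests $v$. There are $38m$ initial vectors and seven more per sample. The window thus contains the current $v$ and every generator in property 3. Hence

$$Tf\approx0,\qquad Ff\approx0,\qquad v^Tf\approx0.\tag{19}$$

These bounds, like property 2, are independent of time.

By (19), $s^Tf\approx0$ and $\|h\|\approx\sqrt2$. The vector $h$ vanishes on $\mathcal C$, and by property 2 it is within $O(\delta)$ of its restriction to $\mathcal K$. Step 3 of the algorithm therefore gives

$$T^+\approx TH(h),\qquad S_T^+\approx H(h)S_TH(h).$$

It follows that

$$E_{\mathcal C}w=T^+v\approx Tv-(Ts)(s^Tv)=0.$$

The truncation in Step 4 thus changes $w$ by $O(\delta)$, so

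$$F^+\approx FH(h)H(w),\qquad S_F^+\approx H(w)H(h)S_FH(h)H(w).$$

Since $H(w)S_T^+=S_T^+H(v)$, we obtain

$$Q^+\approx H(w)H(h)\,Q\,H(h)H(v)=H(w)H(h)H(Qh)\,Q\,H(v).\tag{20}$$

The vectors $w$ and $h$ are $\approx0$ on $\mathcal A$. So is $Qh$, because

$$E_{\mathcal A}Qh=FS_Ts-FS_Tf\approx0.$$

Here $S_Ts$ is supported on $\mathcal C$, where $F\approx0$, and $FS_Tf\approx Ff\approx0$ by (19). Multiplying (20) on the left by $E_{\mathcal A}$ gives $W^+\approx WH(v)$. This is (9) when $C_2$ is large enough.

By (7) and (8), $W$ is exactly orthonormal and $q^3W$ is integral. We may take $b=27\log_2p$.

Write $F^+=FG_F$ and $T^+=TG_T$. The matrices $G_F$ and $G_T$ are products of at most four and two reflections, respectively, with vectors vanishing on $\mathcal C$. Then $S_T^+=G_T^TS_TG_T$, and

$$W^+=W\,(S_TG_FG_T^TS_T)\,G_T.$$

This is multiplication by at most eight reflections. Their vectors have $O(b)$-bit entries and can be computed and applied exactly in $O(mn)$ word operations. The remaining costs are those of Lemmas 2–4. The tags and runs occupy $O(m^2)$ words.

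*The case $m\le n/2$, $n\ge4000$.* Partition $m$ coordinates into sets $\mathcal A_1,\ldots,\mathcal A_J$ of size at most $n/4000$, with $J\le4000$. Run copy $j$ of the construction, with $\mathcal A=\mathcal A_j$, on the coordinates outside $\mathcal A_1\cup\cdots\cup\mathcal A_{j-1}$. At least $n/2\ge2000|\mathcal A_j|$ coordinates are available. Extend its matrix $Q_j$ by the identity, and let $W$ consist of the rows of $Q_J\cdots Q_1$ indexed by $\bigcup_j\mathcal A_j$.

By (20), a request $v$ to copy $j$ gives

$$Q_jH(v)\approx H(v_1)H(v_2)H(v_3)\,Q_j^+,$$

where, after truncation and rounding, the $v_i$ vanish on $\mathcal A_1\cup\cdots\cup\mathcal A_j$. Submit $v_1,v_2,v_3$ in this order to copy $j+1$. The reflections left over by copy $J$ fix the selected rows, so $W^+\approx WH(v)$.

Each sample causes at most $3^J=O(1)$ requests, and $q^{4J}W$ is integral. Each of the $2J$ factors (7) changes by conjugation with $O(1)$ reflections. Moving these reflections to the right of the product expresses $W^+$ as $W$ times $O(1)$ reflections, at a cost of $O(mn)$ word operations. $\square$

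### Proof of Theorem 3

Put $q=2^b$. The first row of $WH(v)$ ranges over all unit vectors, so every unit vector is within $\varepsilon$ of a $b$-bit unit vector.

A $b$-bit unit vector other than $e_1$ has first entry at most $1-1/q$. Its distance from $e_1$ is therefore at least $\sqrt{2/q}$. A unit vector at half that distance from $e_1$ shows that $\varepsilon\ge(2q)^{-1/2}$.

A $b$-bit unit vector also has at most $q^2$ nonzero entries. Its inner product with $n^{-1/2}(1,\ldots,1)$ is thus at most $q/\sqrt n$. Approximating this vector to within $\varepsilon\le1$ requires an inner product of at least $1/2$, so $q\ge\sqrt n/2$. $\square$
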